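# ADAPTIVITY AND THE COST OF CALIBRATING POLICY COVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration turns a library of $M$ policies into one mixture that adequately visits every sufficiently reachable latent state of a Block game. When the library has coverage factor $R$, the existing method uses $O(MR\log(MFS)/\eta)$ episodes, where $F$ counts candidate decoders, $S$ counts latent states, and $\eta$ is the reachability threshold. We ask what the factor $R$ pays for, and show that it is the price of limited adaptivity. A sequential method attains any fixed multiple of $R$ greater than one with $O(M\log(MFS)/\eta)$ episodes, which is optimal for $F\ge MS$. One round of sampling requires $\Omega(MR\log F/\eta)$ episodes. So does every fixed number of rounds when the latent space is large, even to improve the guarantee of uniform mixing by a factor of twelve. When the latent space is small relative to $\log F$, two rounds attain the sequential rate. For Nash learning, sequential sampling reduces the calibration term by a factor between $R$ and $RS$.

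## 1 INTRODUCTION

Finding a good mixture can be much cheaper than evaluating all mixtures. Suppose one policy reaches a state with probability $\eta$. A mixture with coverage factor $R$ need only reach it with probability $\eta/R$. Resolving that probability under each of $M$ policies takes about $MR/\eta$ episodes. Yet the learner returns only one mixture, and most of these measurements may be irrelevant to it.

Anonymous (2027) introduced the calibration problem for Block games with an unknown decoder. Their method samples all policies equally and solves a linear program (LP) over candidate-decoder events. Its cost is the product of the library size, the coverage factor, and the decoder complexity. We ask whether this product is intrinsic. Is a library that is harder to mix also harder to calibrate?

Removing $R$ requires more than a generic adaptive sampler. Many candidate events may overlap in a set that one unknown policy reaches with probability $\eta/R$, and finding that policy costs $MR/\eta$ episodes. Common emissions make this search unnecessary. They extend coverage from candidate events to all events, so a learner can disregard any sufficiently rare set. We turn this observation into a simple rule: choose a policy at random, keep playing it while it makes enough progress, and return the play frequencies.

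The rule is sequential, and in general it cannot be compressed into a few batches. A policy's weakness may be invisible until it has been sampled heavily. That weakness can point to a second policy, whose own weakness points to a third.

The paper makes three contributions:

- **Calibration at a cost independent of $R$.** A sequential method attains coverage factor arbitrarily close to $R$ with $O(M\log(MFS)/\eta)$ episodes. Every method needs $\Omega(M\log F/\eta)$.
- **Sharp bounds for limited adaptivity.** The existing LP is optimal among one-round methods. For large latent spaces, $k$ rounds require $\Omega(MR\log F/(k^4\eta))$ episodes. For small latent spaces, a second round removes $R$.
- **A smaller overhead for Nash learning.** The calibration term falls from $\widetilde O(H^3MRS\log F/\varepsilon)$ to $\widetilde O(H^3M(S+\log F)/\varepsilon)$, with the same order of fitting cost.

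## 2 SETTING: LIBRARIES, COVERAGE, AND ROUNDS

**Libraries with common emissions.** Fix one stage of a Block game. An episode of library member $i\in[M]$ produces an independent observation with law

$$P_i=\sum_{z\in[S]}p_i(z)\,O(\cdot\mid z).$$

The occupancies $p_i$ and emissions $O$ are unknown. Each $O(\cdot\mid z)$ is supported on $\{\phi^\star=z\}$, where the unknown decoder $\phi^\star$ belongs to a known evaluable class $\Phi$ of at most $F$ maps into $[S]$. The sets $\{\phi=\ell\}$, for $\phi\in\Phi$ and $\ell\in[S]$, are the *candidate events*. For a probability vector $w$ on $[M]$, write

$$Q_w=\sum_iw_iP_i,\qquad q_w=\sum_iw_ip_i,\qquad c(E)=\max_iP_i(E),\qquad c(z)=\max_ip_i(z).$$

**Coverage factor.** The learner knows a number $1\le R\le\min\{M,S\}$ such that some unknown $w^\circ$ satisfies $q_{w^\circ}(z)\ge c(z)/R$ for all $z$. Anonymous (2027, Lemma 1) show that this is equivalent to their candidate-event definition, and that $R=\min\{M,S\}$ is always valid. Multiplying by $O(E\mid z)$ and summing over $z$, as in their proof, gives

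$$Q_{w^\circ}(E)\ge c(E)/R\qquad\text{for every measurable }E. \tag{1}$$

**Calibration targets.** Let $\mathcal U_K(w)=\{z:q_w(z)<c(z)/K\}$ be the set of undercovered states, and let $\eta,\Delta\in(0,1/2]$. We call $w$ *$(K,\eta)$-calibrated* if $c(z)<\eta$ for every $z\in\mathcal U_K(w)$. We call it *$(K,\Delta)$-calibrated in total* if $\sum_{z\in\mathcal U_K(w)}c(z)<\Delta$.

Uniform weights are $(M,\eta)$-calibrated without data. The LP of Anonymous (2027, proof of Theorem 9) uses $O(MR\log(MFS/\delta)/\eta)$ episodes and guarantees $q_w(z)\ge49c(z)/(90R)-5\eta/(72R)$ for all $z$ with probability $1-\delta$. Its output is therefore $(3R,\eta)$-calibrated.

**Sampling rounds.** In each round, a learner chooses how many episodes to draw from each member, using earlier rounds and internal randomness. Let $N_k(K)$ be the smallest total budget with which a $k$-round learner returns $(K,\eta)$-calibrated weights with probability $3/4$ on every instance with parameters $(M,S,F,R)$. Write $N_\infty(K)$ when the number of rounds is unrestricted. Throughout, $\delta\in(0,1/2]$ and logarithms are natural unless a base is shown.

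## 3 SEQUENTIAL CALIBRATION OF POLICY COVERS

### 3.1 PLAY FREQUENCIES CERTIFY COVERAGE

Let $\mathcal E$ be a finite list of events with step sizes $a_E\in(0,1/2]$. Start with $y_E=1$. After each observation $X$, update

$$y_E\leftarrow y_E\bigl(1-a_E\mathbf 1\{X\in E\}\bigr), \tag{2}$$

and let $Y_t=\sum_Ey_E$ after $t$ episodes. A small potential $Y_t$ certifies the mixture that was actually played.

**Lemma 1** (Frequency certificate)**.** *Fix $L>0$ and any rule for choosing members $i_1,i_2,\ldots$. With probability at least $1-|\mathcal E|e^{-L}$, for all $T\ge1$ and $E\in\mathcal E$, the frequencies $w$ of $i_1,\ldots,i_T$ satisfy*

$$\frac{a_E}{1-a_E}\,T\,Q_w(E)\ge\log(1/Y_T)-L.$$

*Proof.* Episode $t$ multiplies $1/y_E$ by a factor with conditional mean $1+a_EP_{i_t}(E)/(1-a_E)$. Hence $y_E^{-1}\exp\bigl(-\frac{a_E}{1-a_E}\sum_tP_{i_t}(E)\bigr)$ is a nonnegative supermartingale starting at one. Apply Ville's inequality, a union bound, and $y_E\le Y_T$. □

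### 3.2 COMMON EMISSIONS PERMIT CLIPPING

It remains to decrease the potential quickly. Fix $\gamma\in(0,1/20]$ and $\mu>0$. Suppose we know demands $d_E$ with $\eta/2\le d_E\le c(E)$, and set $a_E=R\mu/d_E$. Measured against a reference value $\Lambda>0$, an observation $x$ decreases the potential by

$$g_y(x)=\frac1\Lambda\sum_Ey_Ea_E\mathbf 1\{x\in E\}.$$

When $\|y\|_1=\Lambda$, this gain has mean at least $\mu$ under $Q_{w^\circ}$, but it can be as large as $2R\mu/\eta$. The next lemma removes $R$ from that range. Put $\tau=2\mu/(\gamma\eta)$, and call member $i$ *productive at $y$* if

$$\mathbb E_{P_i}\min\{g_y,\tau\}\ge(1-2\gamma)\mu.$$

**Lemma 2** (Clipping)**.** *If $y\ge0$ and $\|y\|_1\ge(1-\gamma)\Lambda$, then some member is productive at $y$.*

*Proof.* Let $B=\{g_y>\tau\}$. If $c(B)\ge\gamma\eta/2$, a member attaining $c(B)$ has clipped mean at least $\tau\gamma\eta/2=\mu$. Otherwise, every $E\in\mathcal E$ has $c(E\setminus B)\ge d_E-\gamma\eta/2\ge(1-\gamma)d_E$. Applying (1) to $E\setminus B$ gives

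$$\mathbb E_{Q_{w^\circ}}\min\{g_y,\tau\}\ge\frac1\Lambda\sum_Ey_Ea_E\frac{(1-\gamma)d_E}{R}\ge(1-\gamma)^2\mu.$$

Some member attains at least this average. □

The sets $E\setminus B$ need not be candidate events, so the proof uses the full strength of (1). Proposition 9 shows that candidate constraints alone do not suffice.

### 3.3 FINITE-SAMPLE GUARANTEE

Algorithm 1 proceeds in *runs*. A run gives one member an initial credit $b$, charges it $\lambda$ per episode, and pays it the relative decrease in the potential.

> **Algorithm 1: Calibration by runs**
>
> **Input:** class $\Phi$; factor $R$; threshold $\eta$; tolerance $\gamma$; confidence $\delta$.
>
> 1. Set $L=\log(6MFS/\delta)$, $W=L/\gamma$, $\mu=\gamma^4\eta/(20M)$, $\lambda=(1-3\gamma)\mu$, and $b=\gamma^2/(10M)$.
> 2. Sample each member $\lceil3L/(\gamma^2\eta)\rceil$ times. Let $\widehat c(E)$ be the largest empirical frequency of $E$ among the members.
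> 3. Let $\mathcal E$ list the candidate events with $\widehat c(E)\ge(1-\gamma)\eta$. If it is empty, return uniform weights. Set $d_E=(1-2\gamma)\widehat c(E)$, $a_E=R\mu/d_E$, and $y_E=1$.
> 4. Perform a run. Draw $i$ uniformly and set $\Lambda=Y$. Sample $i$ and apply (2) until the run's length $t$ satisfies $\lambda t>b+(\Lambda-Y)/\Lambda$.
> 5. Repeat step 4 until $Y\le|\mathcal E|e^{-W}$ or $\lceil4MW/\gamma\rceil$ runs have been completed.
> 6. **Return** the play frequencies over all runs.

**Theorem 3** (Sequential calibration)**.** *For $\gamma\in(0,1/20]$, Algorithm 1 always uses at most*

$$\frac{27M\log(6MFS/\delta)}{\gamma^5\eta}$$

*episodes. With probability at least $1-\delta$, its output satisfies $Q_w(E)\ge(1-11\gamma)c(E)/R$ for every candidate event with $c(E)\ge\eta$. In particular, it is $(R/(1-11\gamma),\eta)$-calibrated. Each episode needs $O(FS)$ arithmetic operations and decoder queries.*

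**Why a random member suffices.** A productive member is unlikely to exhaust its credit. By Lemma 2, the decreases needed to make each member unproductive must sum to at least $\gamma\Lambda$. A random run therefore removes a $\gamma/(2M)$ fraction of the potential in expectation. This holds whether progress comes from one long run or from many short ones. Appendix A gives the proof.

## 4 FROM CALIBRATED MIXTURES TO NASH GUARANTEES

Equilibrium learning depends on the total probability of undercovered states. Applying a per-state bound with $\eta=\Delta/S$ multiplies $\log F$ by $S$. This loss can also be avoided.

**Theorem 4** (Calibration in total)**.** *A sequential method returns weights that are $(64R,\Delta)$-calibrated in total, with probability at least $1-\delta$, using*

$$O\left(\frac{M\,[\log F+S\log(MS/\delta)]}{\Delta}\right)$$

*episodes. It maintains at most $F2^S$ event weights.*

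The proof is in Appendix B.1.

Now consider a zero-sum Block game with horizon $H$ and $J$ joint actions. Put $\eta=\varepsilon/(32SH^2)$. Suppose a provider spends $N_{\rm cover}$ episodes and, with probability $1-\delta/4$, returns $(1,\eta)$ covers. This means that, at each stage, no policy reaches any state $z$ with probability above $c(z)+\eta$. Let $\rho_h$ be the law of a calibrated roll-in followed by a uniform joint action.

We use the fitting result of Anonymous (2027, equation (5) and Corollary 11). Assume realizable Bellman classes of size at most $Q_\star$, and put $L_Q=\log(8HQ_\star/\delta)$. Suppose that at every stage, for every joint-action policy $\omega$ and measurable $f\in[0,1]$,

$$\mathbb E_\omega f(S_h,A_h,B_h)\le2S\eta+\sqrt{\kappa\,\mathbb E_{\rho_h}f^2}. \tag{3}$$

Then real-successor fitted minimax returns an $\varepsilon$-Nash pair from $O(H^5\kappa L_Q/\varepsilon^2)$ fresh episodes, with probability $1-\delta/4$. Their statement has $\kappa=5RJ$, and its proof uses calibration only through (3).

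**Corollary 5** (Complete Nash budget)**.** *Under these conditions, an $\varepsilon$-Nash pair can be learned with probability at least $1-\delta$ from*

$$N_{\rm cover}+O\left(\frac{H^3M\,[\log F+S\log(HMS/\delta)]}{\varepsilon}+\frac{H^5RJL_Q}{\varepsilon^2}\right)$$

*episodes.*

*Proof.* At each stage, apply Theorem 4 with $\Delta=S\eta$ and failure probability $\delta/(4H)$. The latent occupancy $d$ of any policy then satisfies

$$\sum_z\bigl(d(z)-64Rq_w(z)\bigr)_+\le S\eta+\sum_{z\in\mathcal U_{64R}(w)}c(z)\le2S\eta.$$

The remaining part, $\min\{d,64Rq_w\}$, induces an observation–action measure of mass at most one that is dominated by $64RJ\rho_h$. Cauchy–Schwarz gives (3) with $\kappa=64RJ$. □

The earlier calibration term is of order $H^3MRS\log(HMFS/\delta)/\varepsilon$. The saving is always of order at least $R$, and it is of order $RS$ when $\log F\ge S\log(HMS/\delta)$.

## 5 SHARP BOUNDS AND THE NUMBER OF ROUNDS

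### 5.1 LOWER BOUNDS

**Theorem 6** (Necessary budgets)**.** *There are universal constants $c_0,C_0>0$ with the following property. Let $3\le R\le K\le M/12$, $S\ge10K$, and $F\ge256$.*

*(a) $N_\infty(K)\ge c_0\,(R/K)\,M\log F/\eta$.*

*(b) If $\eta\le1/S$, then $N_1(K)\ge c_0\,MR\log F/\eta$.*

*(c) If $\eta\le1/S$, $1\le k\le R-2$, $\log F\ge C_0k^3\log M$, and $S\ge C_0k^2M^{3k+3}\log^3F$, then*

$$N_k(K)\ge c_0\,\frac{MR\log F}{k^4\eta}.$$

*All three bounds hold for exact covers of two-stage Block games.*

Part (a) matches Theorem 3 when $K=O(R)$ and $F\ge MS$. With $\eta=\Delta$, it also matches the $\log F$ term of Theorem 4, since calibration in total is the stronger requirement.

The bounds in (b) and (c) do not weaken as $K$ grows. Below these budgets, a learner cannot even guarantee factor $M/12$, although factor $M$ is free. Part (c) also shows that attaining the sequential rate for all parameter values takes $\Omega(R^{1/4})$ rounds.

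**A chain of hidden weaknesses.** The instance for (c) arranges the members in levels, with one special member per level. Each special member avoids most of certain regions, and the identity of those regions names the next special member. The avoided sets vary independently across regions. Detecting them takes roughly $\log F$ observations in a single region, or $R\log F/\eta$ episodes of that member. A learner with a smaller budget can afford this only after identifying the member, so it advances one level per round. Appendix C gives the proofs.

### 5.2 TWO ROUNDS FOR SMALL LATENT SPACES

Some lower bound on $S$ relative to $\log F$ is necessary in part (c).

**Theorem 7** (Two-round calibration)**.** *A two-round method returns $(6R,\eta)$-calibrated weights with probability at least $1-\delta$, using*

$$O\left(\frac{M\,[\log(F/\delta)+S\log(MS+1)]}{\eta}\right)$$

*episodes and two LPs of size polynomial in $M,F,S$.*

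The first round finds a mixture whose defects can be repaired by at most $R$ members. The second samples that mixture and chooses the repair (Appendix B.2). Combining Theorems 3, 6, and 7 with the one-round bound of Anonymous (2027) gives the following rates, with no logarithmic gap.

**Corollary 8** (Minimax calibration cost)**.** *Let $K=6R$, $3\le R\le M/72$, $S\ge60R$, $F\ge MS$, and $\eta\le1/S$.*

| Rounds | Further condition | Minimax episodes |
|---|---|---|
| One | None | $\Theta(MR\log F/\eta)$ |
| Any fixed $k$ | Conditions of Theorem 6(c) | $\Theta(MR\log F/\eta)$ |
| Two | $\log F\ge S\log(MS)$ | $\Theta(M\log F/\eta)$ |
| Unrestricted | None | $\Theta(M\log F/\eta)$ |

### 5.3 THE ROLE OF COMMON EMISSIONS

Given (1), the proof of Theorem 3 applies to any finite event list, with its length in place of $FS$. Feasibility of the listed constraints alone is a strictly weaker promise.

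**Proposition 9** (Listed constraints do not suffice)**.** *Let $3\le R\le K\le M/12$. There is a list of $\lceil4K\rceil$ events, each with $c(E)=\eta$, with the following property. If (1) is promised only on the list, any sequential learner needs $\Omega(MR/\eta)$ episodes to achieve $Q_w(E)\ge c(E)/K$ throughout the list with probability $3/4$.*

## 6 RELATED WORK

**Covers and sampling mixtures.** Policy covers are a standard route to rich-observation exploration (Misra et al., 2020; Rohatgi & Foster, 2025). Our per-state target is the library version of the randomized covers of Mhammedi et al. (2023), while Amortila et al. (2024) optimize an average coverage objective. The closest work is Anonymous (2027), from which we take the problem, the argument for (1), the relative-plus-additive estimates, and the Nash reduction. That paper leaves open whether its general calibration term is necessary. Chen et al. (2025) choose a tabular sampling mixture from one round of multiplicative occupancy estimates.

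**Multiplicative weights for covering.** The potential in (2) comes from fractional packing and covering (Plotkin et al., 1995; Garg & Könemann, 2007). Staying with one choice while it remains useful resembles Fleischer (2000), and Allen-Zhu & Orecchia (2015) combine random coordinates with truncated gradients. These algorithms have exact access to the constraints. For tabular MDPs, Al-Marjani et al. (2023) play exponential weights over states against a regret minimizer. Their learning term multiplies a coverage complexity by the number of actions, which is the analogue of $MR/\eta$. Theorem 4 follows this game template, also used by Haghtalab et al. (2022), with a variant of Exp3 (Auer et al., 2002). Clipping and runs remove the $MR/\eta$ term in Theorem 3.

**Limited adaptivity.** For realizable learning from $M$ distributions, Haghtalab et al. (2025) show that $k$ rounds incur overhead roughly $M^{\Theta(1/k)}$. Under the conditions of Theorem 6(c), no fixed number of rounds improves the order of the calibration cost at all. Our proof combines pointer chasing (Nisan & Wigderson, 1993) with the second-moment method for mixtures (Ingster & Suslina, 2003).

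## 7 CONCLUSION

The coverage factor governs how useful a calibrated mixture is, but it need not affect the cost of finding one. Common emissions let a sequential learner disregard rare overlaps among candidate events, which yields the optimal calibration rate. With one round, and in general with any fixed number of rounds, the factor $R$ is unavoidable.

## A PROOF OF THEOREM 3

**Demands.** By Bernstein's inequality, each frequency in step 2 is within $\gamma\max\{P_i(E),\eta\}$ of its mean, except with probability $2e^{-L}$. With probability at least $1-\delta/3$, all candidate events therefore satisfy $|\widehat c(E)-c(E)|\le\gamma\max\{c(E),\eta\}$. Condition on this event.

If $c(E)\ge\eta$, then $E$ is listed and $(1-3\gamma)c(E)\le d_E\le c(E)$. If $E$ is listed and $c(E)<\eta$, then $c(E)\ge\widehat c(E)-\gamma\eta\ge d_E$. Every listed event has $d_E\ge\eta/2$ by construction, so $a_E\le2M\mu/\eta\le\gamma$. Lemmas 1 and 2 thus apply, with $\tau=\gamma b$.

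**Available progress.** Fix the vector $y$ at the start of a run, with $\Lambda=\|y\|_1$. Define

$$D_i=\inf\bigl\{\Lambda-\|y'\|_1:\ 0\le y'\le y,\ i\text{ is not productive at }y'\bigr\}.$$

The vector $y'=0$ is feasible. Choose any feasible $y^i$ for each $i$, and let $y'$ be their coordinatewise minimum. Productivity is monotone in the vector, so no member is productive at $y'$. Lemma 2 then gives

$$\sum_i\bigl(\Lambda-\|y^i\|_1\bigr)\ge\Lambda-\|y'\|_1>\gamma\Lambda.$$

Taking infima yields $\sum_iD_i\ge\gamma\Lambda$.

**Progress of one run.** Suppose the run uses member $i$. Let $s_t$ be its gain in episode $t$, clipped at $\tau$. Let $\theta$ be the first $t\ge0$ at which the run ends or $i$ is unproductive at the current vector. This stopping time is bounded. For $1\le t\le\theta$, convexity gives

$$\mathbb E\bigl[e^{-\gamma s_t/\tau}\mid\text{past}\bigr]\le\exp\left(-(1-e^{-\gamma})(1-2\gamma)\frac\mu\tau\right)\le e^{-\gamma\lambda/\tau}.$$

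Hence $Z_t=\exp\bigl(\gamma(\lambda t-\sum_{j\le t}s_j)/\tau\bigr)$, stopped at $\theta$, is a supermartingale.

If the run ends at $\theta$, then $\lambda\theta-\sum_{j\le\theta}s_j>b$, and so $Z_\theta>e$. This has probability at most $1/e$. Otherwise the run passes through a vector at which $i$ is unproductive, and it decreases the potential by at least $D_i$. Averaging over $i$ gives

$$\mathbb E[Y\text{ after the run}\mid y]\le\left(1-\frac\gamma{2M}\right)\Lambda.$$

If all $\lceil4MW/\gamma\rceil$ runs were performed, the expected potential would be at most $|\mathcal E|e^{-2W}$. By Markov's inequality, the target in step 5 is missed with probability at most $e^{-W}\le\delta/6$.

**Episode count.** A run of length $t$ had not ended at time $t-1$, so $\lambda t\le\lambda+b+(\Lambda-Y)/\Lambda$. Since $(\Lambda-Y)/\Lambda\le\log(\Lambda/Y)$, the relative decreases of all runs before the last sum to at most $W$. The last contributes at most $1\le\gamma W$. There are at most $5MW/\gamma$ runs, and $\lambda+b\le\gamma^2/(5M)$. The total length $T$ therefore always satisfies

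$$\lambda T\le(1+2\gamma)W. \tag{4}$$

Thus $T\le26ML/(\gamma^5\eta)$. Step 2 adds at most $ML/(\gamma^5\eta)$ episodes.

**Coverage.** Lemma 1 fails with probability at most $\delta/6$. When the target is reached, $\log(1/Y_T)-L\ge W-2L=(1-2\gamma)W$. Combining this with (4) and $\mu/a_E=d_E/R$ gives

$$Q_w(E)\ge\frac{(1-\gamma)(1-2\gamma)(1-3\gamma)}{1+2\gamma}\cdot\frac{d_E}R\ge(1-8\gamma)\frac{d_E}R.$$

For $c(E)\ge\eta$, this is at least $(1-11\gamma)c(E)/R$. The three failure probabilities sum to less than $\delta$. □

## B CALIBRATION FROM POOLED ESTIMATES

For $V\subseteq[S]$, let $C(\phi,V)=\sum_{\ell\in V}c(\{\phi=\ell\})$. Summing (1) over the labels gives

$$C(\phi,V)\le R\,Q_{w^\circ}(\phi\in V). \tag{5}$$

Let $\mathcal K=\{x\in[0,1]^M:\|x\|_1\le\lfloor R\rfloor\}$. Hats denote plug-in estimates from empirical frequencies.

**Lemma 10** (Pooled concentration)**.** *Let $L_2=\log(4F/\delta)+S\log(MS+1)$, and sample each member $n=\lceil5L_2/\beta\rceil$ times. With probability at least $1-\delta/2$,*

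$$|\widehat m-m|\le m/8+\beta \tag{6}$$

*holds simultaneously for all quantities $m$ of the forms $C(\phi,V)$, $Q_w(\phi\in V)$, and $\sum_ix_iP_i(\phi=\ell)$ with $x\in\mathcal K$.*

*Proof.* First take $m=\sum_{(i,\ell)\in\Gamma}P_i(\phi=\ell)$, where $\Gamma\subseteq[M]\times[S]$ has at most $S$ elements. Then $n\widehat m$ is a sum of independent indicators, one per episode. Except with probability $2e^{-L_2}$, Bernstein's inequality gives

$$|\widehat m-m|\le\sqrt{2mL_2/n}+2L_2/(3n)\le m/8+5L_2/n.$$

Take a union bound over the at most $F(MS+1)^S$ pairs $(\phi,\Gamma)$.

The relation (6) is preserved by maxima and convex combinations. The first form in the lemma is a maximum of these basic quantities, and the second is a convex combination of them. So is the third, since the vertices of $\mathcal K$ indicate sets of size at most $R\le S$. □

### B.1 PROOF OF THEOREM 4

**Demands.** Apply Lemma 10 with $\beta=\Delta/8$ and condition on its event. For each pair $(\phi,V)$ with $\widehat C(\phi,V)\ge3\Delta/4$, list the event $E=\{\phi\in V\}$ with demand $d_E=\frac89(\widehat C-\beta)$. Then $\Delta/2\le d_E\le C$. Every pair with $C\ge\Delta$ has $\widehat C\ge3C/4$, so it is listed with $d_E\ge C/2$. If the list is empty, any weights succeed.

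**Sampling.** Use (2) with $a_E=\Delta/(4d_E)\le1/2$, and let $g_t=(Y_{t-1}-Y_t)/Y_{t-1}$. By (5), an observation from $Q_{w^\circ}$ would give $g_t$ a conditional mean of at least $\mu=\Delta/(4R)$. Set

$$L_3=\log(4F2^S/\delta),\qquad T=\bigl\lceil32\,[M\log(4M/\delta)+L_3]/\mu\bigr\rceil.$$

Start with member weights $\alpha_i=1$. In each of $T$ episodes, draw $i_t$ with probabilities $\pi_i=\alpha_i/(2\|\alpha\|_1)+1/(2M)$. Then multiply $\alpha_{i_t}$ by $1+\xi_t$, where $\xi_t=g_t/(2M\pi_{i_t})\in[0,1]$. Return the play frequencies $w$. Since $R\le\min\{M,S\}$, the budget $Mn+T$ has the stated order.

**Potential decrease.** Episode $t$ multiplies $\|\alpha\|_1$ by at most $1+g_t/M$. Consequently,

$$\log M+\frac1M\sum_tg_t\ge\log\|\alpha\|_1\ge\sum_iw_i^\circ\log\alpha_i\ge(\log2)\sum_tw^\circ_{i_t}\xi_t.$$

The summands $w^\circ_{i_t}\xi_t$ lie in $[0,1]$ and have conditional means at least $\mu/(2M)$. By the multiplicative Chernoff bound for adapted sequences, their sum is at least $T\mu/(4M)$, except with probability $e^{-T\mu/(16M)}\le\delta/4$. In that case,

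$$\sum_tg_t\ge T\mu(\log2)/4-M\log M\ge T\mu/8,$$

and so $Y_T\le F2^Se^{-T\mu/8}$.

**Coverage.** Lemma 1 with $L_3$ fails with probability at most $\delta/4$. Otherwise it gives $2a_ETQ_w(E)\ge T\mu/8-2L_3\ge T\mu/16$, so $Q_w(E)\ge d_E/(32R)$. Hence $Q_w(\phi\in V)\ge C(\phi,V)/(64R)$ whenever $C(\phi,V)\ge\Delta$. For $\phi=\phi^\star$ and nonempty $V=\mathcal U_{64R}(w)$, that inequality is false by definition. Thus $C(\phi^\star,V)<\Delta$. □

### B.2 PROOF OF THEOREM 7

**First round.** Apply Lemma 10 with $\beta=\eta/108$ and condition on its event. Find a probability vector $w$ satisfying

$$\sum_\ell\Bigl(\widehat c(\{\phi=\ell\})-\tfrac97R\,\widehat Q_w(\phi=\ell)\Bigr)_+\le3R\beta\qquad(\phi\in\Phi).$$

This is an LP with at most $FS$ slack variables. Equivalently, $\widehat C\le\frac97R\widehat Q_w+3R\beta$ for all $(\phi,V)$. The vector $w^\circ$ is feasible, because (5) and (6) give

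$$\widehat C\le\tfrac98RQ_{w^\circ}+\beta\le\tfrac97R(\widehat Q_{w^\circ}+\beta)+\beta.$$

For any feasible $w$, (6) gives

$$C\le\tfrac87\Bigl(\tfrac97R\bigl(\tfrac98Q_w+\beta\bigr)+4R\beta\Bigr)\le2RQ_w+7R\beta.$$

Applied to $\phi^\star$, this shows that $\sum_z(c(z)-2Rq_w(z))_+\le7R\beta$.

**A small repair exists.** For the analysis only, start from $f=2Rq_w$. While some member has $\sum_z(p_i(z)-f(z))_+>7\beta$, select it and replace $f$ by $\max\{f,p_i\}$. Since $p_i\le c$, each step reduces $\sum_z(c(z)-f(z))_+$ by more than $7\beta$. Fewer than $R$ members are selected, so their indicator vector $x^\circ$ lies in $\mathcal K$.

Define $\nu_x=2RQ_w+\sum_ix_iP_i$. At termination, common emissions give

$$c(E)\le\nu_{x^\circ}(E)+7\beta\qquad\text{for every measurable }E.$$

**Second round.** Draw $\lceil2Rn\rceil$ episodes from $Q_w$. Form $\widehat\nu_x$ using these data for $Q_w$ and first-round data for the $P_i$. The Bernstein bound of Lemma 10 shows that, except with further probability $\delta/2$,

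$$|\widehat\nu_x(E)-\nu_x(E)|\le\nu_x(E)/8+2\beta$$

for all candidate events and all $x\in\mathcal K$.

Find $x\in\mathcal K$ with $\widehat c(E)\le\frac97\widehat\nu_x(E)+12\beta$ for every candidate event. This LP is feasible, since

$$\widehat c\le\tfrac98(\nu_{x^\circ}+7\beta)+\beta\le\tfrac97(\widehat\nu_{x^\circ}+2\beta)+\tfrac{71}8\beta\le\tfrac97\widehat\nu_{x^\circ}+12\beta.$$

Any solution satisfies

$$c\le\tfrac87\Bigl(\tfrac97\bigl(\tfrac98\nu_x+2\beta\bigr)+13\beta\Bigr)\le\tfrac{81}{49}\nu_x+\eta/6.$$

Thus $c(E)\le2\nu_x(E)$ whenever $c(E)\ge\eta$. Return the normalization of $2Rw+x$, whose total mass is at most $3R$. It is $(6R,\eta)$-calibrated, and the two rounds use at most $3Mn$ episodes. □

## C LOWER BOUNDS

Each library below is realized by a two-stage game with zero rewards and one initial observation, in which root action $i$ produces $P_i$. The $M$ root actions form an exact cover, and an episode reveals only its stage-two observation.

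We represent sampling by pre-drawn sequences, called *tapes*, that are read in order. We may assume that the learner respects its budget $N$ and returns a probability vector on every transcript. We repeatedly use $D_{\rm TV}\le\frac12\sqrt{\chi^2}$.

### C.1 PROOF OF THEOREM 6(a)

**Construction.** Let $r=\lfloor R\rfloor-1\ge R/3$ and $\beta=r\eta/(16K)$. Split the members into $r$ groups, each of size between $2$ and $2M/r$. Observations are pairs $(g,x)\in[r]\times\{0,1\}^F$, with decoders $\phi_\sigma(g,x)=(g,x_\sigma)$ for $\sigma\in[F]$.

In the null experiment, a member of group $g$ emits $g$ and independent Bernoulli$(\beta)$ bits. In the real experiment, choose $i^\star$ and $\sigma$ uniformly, and raise the mean of bit $\sigma$ to $\eta$ for member $i^\star$. Emissions are common under $\phi_\sigma$. There are only $r+1\le R$ distinct laws, so mixing them equally gives coverage factor at most $R$.

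**What success requires.** Let $g^\star$ be the group of $i^\star$, and let $w(g^\star)$ be its total weight. The state $(g^\star,1)$ has $c=\eta$ and $q_w\le\eta w_{i^\star}+\beta w(g^\star)$. Success therefore requires

$$Kw_{i^\star}+r\,w(g^\star)/16\ge1.$$

Under the null, $w$ is independent of $i^\star$. The left side then has mean at most $1/12+1/8$, so the requirement holds with probability at most $1/4$.

**Indistinguishability.** The two Bernoulli laws have divergence $\chi^2=(\eta-\beta)^2/(\beta(1-\beta))\le\eta^2/\beta=16K\eta/r$. Let $t=\lfloor r\log F/(32K\eta)\rfloor$. Likelihood ratios for different $\sigma$ are independent under the null. After averaging over $\sigma$, the first $t$ observations of $i^\star$ thus have divergence at most

$$F^{-1}(1+16K\eta/r)^t\le F^{-1/2}\le1/16.$$

They can be coupled to their null versions with failure probability at most $1/8$.

If $N\le M(t+1)/8$, the null learner reads more than $t$ observations of $i^\star$ with probability at most $1/8$. The real success probability is then at most $1/4+1/8+1/8<3/4$. Hence $N>MR\log F/(768K\eta)$. □

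### C.2 PROOF OF THEOREM 6(b)

**Construction.** Let $m=\lceil4K\rceil\le M/2$ and $r=R-2\ge R/3$. An observation is either $\bot$ or a pair $(a,x)\in[m]\times\{0,1\}^F$, where we call $a$ its region. The decoders keep $\bot$ separate and map $(a,x)$ to $(a,x_\sigma)$. They use $2m+1\le S$ labels.

Member $a\le m$ puts mass $2\eta$ uniformly on region $a$. Choose $i^\star>m$, $a^\star\in[m]$, and $\sigma\in[F]$ uniformly. Member $i^\star$ puts mass $2\eta/r$ on each region. It is uniform within regions, except that it has $x_\sigma=0$ in region $a^\star$. All remaining mass, including that of the other members, is on $\bot$. These laws are valid because $2m\eta\le1$, and they have common emissions.

Give weight $r$ to $i^\star$, weight $1$ to member $a^\star$, and weight $1$ to a member that always emits $\bot$. This combination dominates every $P_i$ and has total weight $R$.

**Analysis.** The state $(a^\star,1)$ has $c=\eta$ and is reached only by member $a^\star$. Success requires $w_{a^\star}\ge1/K$. In the null experiment, remove the restriction $x_\sigma=0$. The output is then independent of $a^\star$ and meets the requirement with probability at most $K/m\le1/4$.

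Let $t=\lfloor\frac12\log_2F\rfloor$. The first $t$ observations of $i^\star$ in region $a^\star$ have divergence $(2^t-1)/F\le1/16$ from the null. They can therefore be coupled with failure probability at most $1/8$.

A one-round allocation is independent of $i^\star$, so the expected number of such observations is at most $4N\eta/(Mr)$. If $N\le Mr(t+1)/(32\eta)$, more than $t$ occur with probability at most $1/8$. The success probability is then at most $1/2$. Hence $N>MR\log F/(192\eta)$. □

### C.3 PROOF OF THEOREM 6(c)

**Parameters.** Set

$$G=\lfloor M/(2k)\rfloor,\quad m=\lceil4K\rceil,\quad U=G^km,\quad D=2(k+1),\quad r=R/(k+2),$$

$$p=\bigl\lfloor(F/U)^{1/(k+1)}\bigr\rfloor,\quad t=\left\lfloor\frac{\log p}{2\log D}\right\rfloor,\quad\xi=\frac1{80U\log p},\quad n=\left\lceil\frac{6D\log p}{\xi^2}\right\rceil.$$

Then $G\ge\max\{2,M/(4k)\}$, $r\ge1$, $1+kG+m\le M$, and $U\le M^{k+1}$. For sufficiently large $C_0$, the hypotheses give $\log p\ge\log F/(4k)$. Using also $\log D\le2k$, they give

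$$p\ge(40U)^2,\qquad t+1\ge\frac{\log F}{16k^2}\ge\log(8U),\qquad UnD+1\le S. \tag{7}$$

**Nearly independent subsets.** Let $A_1,\ldots,A_p\subseteq[n]\times[D]$ be the graphs of independent uniform functions from $[n]$ to $[D]$. By Chernoff's bound, a given pair shares more than $(1+\xi)n/D$ points with probability at most $e^{-\xi^2n/(3D)}\le p^{-2}$. Fix a choice in which no pair does so.

Choose $\sigma\in[p]$ uniformly and draw $t$ independent uniform points from $A_\sigma$. Relative to $t$ uniform points of $[n]\times[D]$, this mixture has

$$\chi^2=\frac1{p^2}\sum_{\sigma,\sigma'}\left(\frac{D\,|A_\sigma\cap A_{\sigma'}|}n\right)^t-1\le\frac{D^t}p+(1+\xi)^t-1\le p^{-1/2}+2\xi t\le\frac1{20U}. \tag{8}$$

**The library.** Regions are indexed by $u\in[G]^k\times[m]$, and each is a separate copy of $[n]\times[D]$. There is one further observation $\bot$. The members are as follows.

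- The *root* puts mass $2\eta/r$ on every region.
- For $1\le j\le k$ and $a\in[G]$, member $(j,a)$ puts mass $2\eta/r$ on each region with $u_j=a$.
- For $a\in[m]$, member $(k+1,a)$ puts mass $2\eta$ on each region with $u_{k+1}=a$.

All remaining mass, including that of unused members, is on $\bot$. Since $\eta\le1/S\le1/(4U)$, every member emits $\bot$ with probability at least $1/2$.

Choose a region $v$ uniformly. The *guides* are the root $g_0$ and the members $g_j=(j,v_j)$ for $1\le j\le k+1$. For $0\le j\le k$, call the pair $(g_j,u)$ *marked* if $u_{1:j+1}=v_{1:j+1}$. There are $1+\sum_{j=1}^kU/G^j\le U$ marked pairs.

Each marked pair receives an independent uniform index $\sigma(j,u)\in[p]$. Within region $u$, guide $g_j$ is then uniform on $A_{\sigma(j,u)}$. For every unmarked pair, the member is uniform on the whole region.

**Block structure.** For a region $u$ and indices $\sigma_0,\ldots,\sigma_k$, define a decoder that gives one label to all points of region $u$ outside $\bigcup_jA_{\sigma_j}$. It gives every other observation its own label. There are at most $Up^{k+1}\le F$ such decoders, and each uses at most $S$ labels by (7). The class does not depend on the hidden choices.

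The true decoder has $u=v$ and $\sigma_j=\sigma(j,v)$. Its merged state $B$ contains at least a $1-(k+1)/D=1/2$ fraction of region $v$. Only guides visit this region. The guides $g_0,\ldots,g_k$ avoid $B$, while $g_{k+1}$ is uniform on it. All other states are singletons, so emissions are common. Moreover $c(B)\ge\eta$, and success requires

$$w_{g_{k+1}}\ge1/K. \tag{9}$$

**Coverage factor.** Consider $\nu=r\sum_{j=0}^kP_{g_j}+P_{g_{k+1}}$, whose total weight is $(k+1)r+1\le R$. It dominates every guide, and $\nu(\bot)\ge1$.

Every other member is uniform, with mass at most $2\eta$, on each region it visits. Given a region $u$, let $j$ be the length of its longest common prefix with $v$. Then $g_j$ visits $u$ and the pair $(g_j,u)$ is unmarked. This guide contributes to $\nu$ a uniform measure of mass $2\eta$ on $u$. Hence $\nu$ dominates every member, and the coverage factor is at most $R$.

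**A coupled experiment.** Give each member a tape of region labels, including $\bot$. Its law does not depend on $v$. Give every member–region pair two tapes of points:

- The *plain* tape has independent uniform entries.
- The *planted* tape shares its first $t$ entries with the plain tape. It continues with the conditional law of a marked tape, averaged over $\sigma$, given those entries. If that prefix is impossible, it continues uniformly.

The tapes are independent across pairs, independent of the label tapes, and independent of $v$.

In the *coupled experiment*, marked pairs read planted tapes and all other pairs read plain tapes. Given $v$, this differs from the real experiment only in the law of at most $U$ independent prefixes. By (8), their joint divergence is at most $e^{1/20}-1\le1/16$. The two experiments are therefore within total variation $1/8$.

**A delayed experiment.** Now modify the coupled experiment. In round $s$, only the marked pairs of $g_0,\ldots,g_{s-1}$ read planted tapes. All other pairs read plain tapes, and reading positions carry over between rounds.

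The marks used through round $s$ are determined by $v_{1:s}$. Thus the transcript through round $s$ is a function of $v_{1:s}$, the tapes, and the learner's randomness. In particular, the output is independent of $v_{k+1}$, and (9) holds with probability at most $K/m\le1/4$.

Likewise, the allocations in rounds $1,\ldots,j$ are independent of $v_j$. For $1\le j\le k$, let $n_j$ count the episodes of $g_j$ in those rounds. Each of these levels has $G$ members, so $\mathbb E\sum_jn_j\le N/G$. Put $n_\star=r(t+1)/(2e^2\eta)$ and suppose $N\le Gn_\star/8$. With probability at least $7/8$, every $n_j$ is at most $n_\star$.

Among the first $\lfloor n_\star\rfloor$ labels of $g_j$, the count of a fixed region is binomial with mean at most $(t+1)/e^2$. It exceeds $t$ with probability at most $e^{-(t+1)}\le1/(8U)$. With probability at least $7/8$, this happens for no marked pair.

On both events, no marked pair is read beyond entry $t$ before its planted tape comes into use. The delayed and coupled experiments then have identical transcripts. The real success probability is consequently at most $1/4+3/8<3/4$. A successful learner must have

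$$N>\frac{Gn_\star}8\ge\frac M{4k}\cdot\frac R{3k}\cdot\frac{\log F}{16k^2}\cdot\frac1{16e^2\eta}.\qquad\square$$

### C.4 PROOF OF PROPOSITION 9

Let $m=\lceil4K\rceil\le M/2$. Use observations $[m]\cup\{o,\bot\}$ and events $E_a=\{o,a\}$. Member $a\le m$ emits $a$ with probability $\eta$. A uniformly chosen member $i^\star>m$ emits $o$ with probability $\eta/R$. All remaining mass is on $\bot$. Member $i^\star$ alone meets every listed constraint with factor $R$.

Any output has some $a\le m$ with $w_a\le1/(4K)$. Covering $E_a$ then requires $w_{i^\star}\ge3R/(4K)\ge1/K$. Compare with the null experiment in which $i^\star$ always emits $\bot$. There the requirement holds with probability at most $2K/M\le1/6$, and $i^\star$ is sampled at most $2N/M$ times in expectation. The two experiments agree until $o$ appears. The success probability is thus at most $1/6+2N\eta/(MR)$, which forces $N\ge MR/(4\eta)$. □

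## D LIMITATIONS

**Assumptions and constants.** The upper bounds assume a known valid $R$ and enumerate the decoder class. Theorem 4 also enumerates label sets, which is polynomial in $F$ only when $S=O(\log F)$. The constants and the dependence on $\gamma$ are not optimized, and we make no claim about practical performance.

**Scope of the lower bounds.** The lower bounds concern calibration itself. They do not show that every Nash learner must calibrate, and the hard games have $M$ root actions. Theorem 6(c) uses many individually rare latent states. We have not determined the optimal dependence on $k$, or the cost of a fixed number of rounds when $S$ lies between the ranges of Theorems 6(c) and 7.
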